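\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\tw}{\tilde{\omega}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf Stochastic MPC with Discounted Probabilistic Constraints:\\
Beyond Chebyshev's Inequality, with an Exact Threshold\\
when $CB$ Has Full Row Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Model Predictive Control (MPC) of a linear discrete-time system $(A,B,C)$ under a bound on the discounted sum of violation probabilities. Only the mean and the positive definite covariance of the additive disturbance are known. Existing algorithms enforce the bound through Chebyshev's inequality, and we show that adding a random dither to the input does strictly better. The resulting MPC law solves convex problems online. If initially feasible, it remains feasible, satisfies the constraint in closed loop and has finite total regret relative to the unconstrained optimal regulator. It can be tuned to have lower regret than any given controller with nonzero regret that meets the Chebyshev bound. When $CB$ has full row rank we determine the exact threshold for the constraint level: the MPC law achieves every level above it, and no causal controller can guarantee a level below it. For a scalar output that is not initially in violation, this threshold is explicit and at most half of the level required by Chebyshev's inequality.
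\end{abstract}

\section{INTRODUCTION}

Stochastic Model Predictive Control (MPC) trades occasional constraint violations for better performance~\cite{book}. When only two moments of the disturbance are known, it is usual to bound the violation probabilities by Chebyshev's inequality or one of its refinements~\cite{vbc,vanparys}. Recent work gives closed loop guarantees for risk constraints imposed at each time step~\cite{schiessl,sun}. Yan, Goulart and Cannon~\cite{ygc18} considered instead a bound $e$ on the discounted sum of violation probabilities. They proved that, if their Chebyshev-based optimisation is initially feasible, then it remains feasible, the average cost is bounded and the constraint holds in closed loop \cite[Theorems 2 and 6]{ygc18}. The strongest result known to us for this problem is their later paper~\cite{ygc22}. There the feedback gain is selected online, which enlarges the feasible set and allows the gain to converge to the unconstrained optimum. Both algorithms bound a discounted sum of second moments, and neither paper determines which levels $e$ are achievable.

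This paper shows that the second moment bound is conservative even when nothing else is known about the disturbance. We add a bounded random dither to the input, so that violation probabilities are taken over both the disturbance and the dither. Under the assumptions of~\cite{ygc18}, and with a positive definite disturbance covariance as in~\cite{ygc22}, we obtain the following results.
\begin{itemize}
\item The dithered MPC law retains the guarantees of~\cite{ygc18} and has finite total regret. If any causal controller with square integrable inputs satisfies the second moment bound and has nonzero regret, then the MPC law can be made feasible with strictly smaller regret (Theorem~\ref{thm:dom}). This comparison covers the algorithms of~\cite{ygc18,ygc22} for all choices of gains and horizon.
\item If $CB$ has full row rank, which is the generic case when there are at least as many inputs as constrained outputs, then there is an exact threshold $e^\ast$. The MPC law achieves every $e>e^\ast$. For one i.i.d.\ disturbance with the given moments, no controller achieves any $e<e^\ast$, even if it knows the distribution (Theorem~\ref{thm:main}).
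\item Under the same rank condition, if the system has a zero outside the unit circle, then the regret must grow as a power of $1/(e-e^\ast)$, and the MPC law has the best possible exponent (Theorem~\ref{thm:price}).
\end{itemize}
Under the rank condition and for i.i.d.\ disturbances, we also show that deterministic controllers approach the same violation rate as the discount factor tends to one.

Several ingredients come from earlier work. The update of the constraint level and its telescoping analysis are those of~\cite{ygc18}. The predicted policies are disturbance feedback policies~\cite{gkm}, and the output predictor is that of minimum variance control~\cite{astrom}. Huber~\cite{huber} observed that adding uniform noise to a scalar random variable halves Chebyshev's bound. The scalar distributions in our lower bound are the extremal distributions of L\'evy's concentration--variance inequality~\cite{levy,fhs}. Randomisation is also known to help in chance constrained control with a known distribution~\cite{ono,schmid} and in static decisions under ambiguity~\cite{dkw}.

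Section~\ref{sec:problem} states the problem and constructs the online optimisation, and Section~\ref{sec:feas} shows that it is recursively feasible. The algorithm and its performance bound appear in Section~\ref{sec:alg}. Section~\ref{sec:sat} proves constraint satisfaction and makes the comparison with Chebyshev's inequality. The threshold and the cost of approaching it are the subject of Section~\ref{sec:limit}. An example and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:conc}.

\textit{Notation}: We write $\|x\|$ for the Euclidean norm and $\|x\|_Q^2$ for $x^TQx$. The pseudoinverse and conjugate transpose of $M$ are $M^\dagger$ and $M^H$, and $\mathbf{1}\{\cdot\}$ is an indicator function. The symbol $\kappa$ stands for a positive constant whose value may change between occurrences.

\section{PROBLEM DESCRIPTION}\label{sec:problem}

The system is
\begin{equation}\label{eq:sys}
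x_{k+1}=Ax_k+Bu_k+\omega_k ,
\end{equation}
with measured state $x_k\in\mathbb{R}^{n_x}$, input $u_k\in\mathbb{R}^{n_u}$ and given initial state $x_0$. We call the disturbance \emph{admissible} if, conditionally on $\omega_0,\ldots,\omega_{k-1}$, each $\omega_k$ has mean $0$ and covariance $W$. This includes all i.i.d.\ disturbances with these moments, bounded or not.

A \emph{controller} chooses $u_k$ as a measurable function of $x_0,\ldots,x_k$ and $U_0,\ldots,U_k$. Here the $U_k$ are i.i.d.\ uniform random numbers, independent of the disturbance sequence. We write $\E_k$ and $\Prob_k$ for conditioning on $\mathcal{F}_k=\sigma(\omega_j,U_j: j<k)$.

Given $C\in\mathbb{R}^{n_c\times n_x}$, $t>0$, $e>0$ and $\gamma\in(0,1)$, the constraint is
\begin{equation}\label{eq:cc}
V:=\sum_{k=0}^\infty\gamma^k\,\Prob(\|Cx_k\|\ge t)\le e .
\end{equation}
The algorithms of~\cite{ygc18,ygc22} ensure~\eqref{eq:cc} by enforcing in closed loop the stronger condition
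\begin{equation}\label{eq:cheb}
\sum_{k=0}^\infty\gamma^k\,\frac{\E\|Cx_k\|^2}{t^2}\le e .
\end{equation}
The stage cost is $\ell_k=\|x_k-x^r\|_Q^2+\|u_k-u^r\|_R^2$, where $Q\succcurlyeq0$, $R\succ0$ and $(I-A)x^r=Bu^r$. The following assumption is in force throughout.

\begin{assumption}
The pair $(A,B)$ is controllable, the pair $(A,Q^{1/2})$ is observable, $C\neq0$ and $W\succ0$.
\end{assumption}

\subsection{Regret}

Let $P$ be the stabilising solution of the algebraic Riccati equation for $(A,B,Q,R)$. Define $S=R+B^TPB$, the LQ-optimal gain $K=-S^{-1}B^TPA$, and the strictly stable matrix $\Phi=A+BK$. We write the input of any controller as
\[
u_k=u^r+K(x_k-x^r)+v_k
\]
and define its \emph{regret} as $\Reg=\sum_{k=0}^\infty\E\|v_k\|_S^2$. The superscript $\mathrm{LQ}$ refers to the trajectory with $v_k\equiv0$ and the same disturbance.

\begin{lemma}\label{lem:regret}
If the disturbance is admissible and $\Reg<\infty$, then $x_k-x_k^{\mathrm{LQ}}\to0$ almost surely and in mean square, and
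\begin{align}
\lim_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\E\ell_k&=\tr(WP),\label{eq:avg}\\
\lim_{T\to\infty}\sum_{k=0}^{T-1}\E\bigl[\ell_k-\ell_k^{\mathrm{LQ}}\bigr]&=\Reg .\label{eq:excess}
\end{align}
Moreover, with $\kappa$ independent of the controller and the disturbance,
\begin{equation}\label{eq:state}
\sup\nolimits_k\E\|x_k\|^2\le\kappa(1+\Reg).
\end{equation}
\end{lemma}

\begin{proof}
We have $x_k-x_k^{\mathrm{LQ}}=\sum_{j<k}\Phi^{k-1-j}Bv_j$. Since $\sum_j\|\Phi^j\|<\infty$, Young's convolution inequality gives $\sum_k\E\|x_k-x_k^{\mathrm{LQ}}\|^2\le\kappa\Reg$. This proves both kinds of convergence, and also~\eqref{eq:state} because $\E\|x_k^{\mathrm{LQ}}\|^2$ is bounded. Completing the square with the Riccati equation gives
\begin{multline*}
\sum_{k=0}^{T-1}\E\ell_k=T\tr(WP)+\|x_0-x^r\|_P^2\\
-\E\|x_T-x^r\|_P^2+\sum_{k=0}^{T-1}\E\|v_k\|_S^2 .
\end{multline*}
Dividing by $T$ yields~\eqref{eq:avg}. Subtracting the same identity for $v_k\equiv0$ yields~\eqref{eq:excess}.
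\end{proof}

Thus $\Reg$ is the total extra cost paid for the constraint. Finite regret implies the quadratic stability condition of~\cite[Theorem 2]{ygc18}, with the smallest bound that any choice of gain gives there.

\subsection{Constraint handling with dither}

Let $d\ge1$ be the least integer for which $D:=CA^{d-1}B\neq0$. It exists because $(A,B)$ is controllable and $C\ne0$. Since $C\Phi^j=CA^j$ for $j<d$, we have
\begin{equation}\label{eq:pred}
Cx_{k+d}=z(x_k,v_k)+\xi_k ,
\end{equation}
where
\begin{align*}
z(x,v)&=Cx^r+C\Phi^d(x-x^r)+Dv,\\
\xi_k&=\textstyle\sum_{j=0}^{d-1}CA^j\omega_{k+d-1-j}.
\end{align*}
Given $\mathcal{F}_k$, the vector $\xi_k$ has mean zero and covariance
\[
\Sigma=\textstyle\sum_{j=0}^{d-1}CA^jW(CA^j)^T .
\]
The first $d$ terms of~\eqref{eq:cc} cannot be influenced by the controller. Their sum is at most
\[
e_0:=\mathbf{1}\{\|Cx_0\|\ge t\}+\sum_{k=1}^{d-1}\gamma^k\min\Bigl\{1,\frac{\E\|Cx_k\|^2}{t^2}\Bigr\},
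\]
which has the same value for all controllers and admissible disturbances.

To bound the other terms we use \emph{certificates}. A certificate is a pair $(\nu,q)$, in which $\nu$ is a distribution on $\mathbb{R}^{n_u}$ with zero mean and bounded support, and $q$ is a polynomial of degree at most two, such that
\begin{equation}\label{eq:cert}
\nu\{\eta:\|y+D\eta\|\ge t\}\le q(y)\quad\text{for all }y\in\mathbb{R}^{n_c}.
\end{equation}
The function $q$ is non-negative and hence convex. If $y^TMy$ is its quadratic part, we define $\bar q(y)=q(y)+\tr(M\Sigma)$. With $\eta\equiv0$ we obtain the \emph{Chebyshev certificate} $q(y)=\|y\|^2/t^2$ and the \emph{trivial certificate} $q\equiv1$.

\begin{lemma}\label{lem:step}
Let the disturbance be admissible, and let the vector $c_k$ and the certificate $(\nu,q)$ be determined by $\mathcal{F}_k$. If $v_k=c_k+\eta_k$, where $\eta_k$ is drawn from $\nu$ using $U_k$, then
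\[
\Prob_k(\|Cx_{k+d}\|\ge t)\le\bar q\bigl(z(x_k,c_k)\bigr).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:pred}, $Cx_{k+d}=y+D\eta_k$ with $y=z(x_k,c_k)+\xi_k$. Given $\mathcal{F}_k$, the vectors $y$ and $\eta_k$ are independent. Hence~\eqref{eq:cert} bounds the probability by $\E_kq(y)=\bar q(z(x_k,c_k))$.
\end{proof}

\subsection{Finite horizon optimisation}

Fix a horizon $N\geq1$. A \emph{schedule} is a sequence of certificates $\{(\nu_i,q_i)\}_{i=0}^{N-1}$. A \emph{plan} $\pi$ consists of a schedule, vectors $m_i$ and matrices $L_{ij}$, for $0\le i<N$ and $0\le j<i$. Its predictions from a state $x$ are defined by $\hat x_0=x$ and
\begin{align*}
\hat c_i&=m_i+\textstyle\sum_{j<i}L_{ij}\tw_j,\\
\hat x_{i+1}&=x^r+\Phi(\hat x_i-x^r)+B\hat c_i+\tw_i .
\end{align*}
Here $\tw_i$ represents the combined effect $\omega+B\eta$ of disturbance and dither. The $\tw_i$ are taken to be independent, with zero mean and covariance $W_i=W+B\Xi_iB^T$, where $\Xi_i$ is the covariance of $\nu_i$. Any affine state feedback for $\hat c_i$ can be written in this form. The predicted regret and predicted constraint value are
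\begin{align*}
J(\pi)&=\sum_{i=0}^{N-1}\Bigl(\E\|\hat c_i\|_S^2+\tr(S\Xi_i)\Bigr),\\
H(x,\pi)&=\sum_{i=0}^{N-1}\gamma^i\,\E\,\bar q_i\bigl(z(\hat x_i,\hat c_i)\bigr)+\frac{\gamma^N}{1-\gamma}.
\end{align*}
The terminal term counts every step beyond the horizon as a violation.

For a finite set $\mathcal{M}_k$ of schedules, the MPC optimisation at time $k$ is
\begin{equation}\label{eq:opt}
J_k^\ast=\min_\pi\bigl\{J(\pi): H(x_k,\pi)\le\varepsilon_k\bigr\},
\end{equation}
where $\pi$ ranges over plans with schedule in $\mathcal{M}_k$. For a fixed schedule, $J$ and $H$ are convex quadratic functions of $(m,L)$ whose coefficients depend only on the stated moments. Also $J$ is strongly convex, because $S\succ0$ and $W_i\succ0$. Each schedule therefore gives a convex quadratically constrained quadratic program with one constraint, whose minimiser is unique when it is feasible. We break ties between schedules in a fixed order and denote the optimal plan by $\pi_k^\ast$. Its first components are denoted $m_{0|k}$, $\nu_{0|k}$ and $q_{0|k}$.

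\section{RECURSIVE FEASIBILITY}\label{sec:feas}

As in~\cite{ygc18}, we obtain feasibility by evaluating the constraint on the remainder of the previous solution. For a plan $\pi$ and a vector $\tw$, the \emph{tail plan} $\mathscr{S}(\pi,\tw)$ is defined as follows. Its schedule is obtained by deleting the first certificate and appending the trivial one. Its parameters are
\[
m_i'=m_{i+1}+L_{i+1,0}\tw,\qquad L_{ij}'=L_{i+1,j+1}
\]
for $i<N-1$, and they are zero for $i=N-1$.

\begin{lemma}\label{lem:tail}
Let $\tw$ be any random vector with mean zero and covariance $W_0$, and let $x^+=x^r+\Phi(x-x^r)+Bm_0+\tw$. Then
\begin{align}
J(\pi)&=\|m_0\|_S^2+\tr(S\Xi_0)+\E J\bigl(\mathscr{S}(\pi,\tw)\bigr),\label{eq:Jtail}\\
H(x,\pi)&=\bar q_0\bigl(z(x,m_0)\bigr)+\gamma\,\E H\bigl(x^+,\mathscr{S}(\pi,\tw)\bigr).\label{eq:Htail}
\end{align}
\end{lemma}

\begin{proof}
The quantities inside the expectations are polynomials of degree at most two in $\tw$, so we may take $\tw=\tw_0$. Given $\tw_0$, steps $1,\ldots,N-1$ of the prediction of $\pi$ from $x$ have the same moments as steps $0,\ldots,N-2$ of the prediction of the tail plan from $x^+$. The last step of the tail plan contributes nothing to $J$. Together with the terminal term it contributes $\gamma^{N-1}/(1-\gamma)$ to $H$. Taking expectations over $\tw_0$ gives both identities.
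\end{proof}

Let $\mathcal{M}_0$ be a finite set of schedules chosen offline. Once $x_{k+1}$ is measured, we compute
\begin{equation}\label{eq:update}
\begin{aligned}
\tw&=x_{k+1}-x^r-\Phi(x_k-x^r)-Bm_{0|k},\\
\pi_{k+1}&=\mathscr{S}(\pi_k^\ast,\tw),\\
\varepsilon_{k+1}&=H(x_{k+1},\pi_{k+1}),\\
\mathcal{M}_{k+1}&=\mathcal{M}_0\cup\{\text{schedule of }\pi_{k+1}\}.
\end{aligned}
\end{equation}
The plan $\pi_{k+1}$ is feasible for~\eqref{eq:opt} at time $k+1$ by construction. Feasibility at time $0$ therefore implies feasibility at all times, for every disturbance realisation.

\section{SMPC ALGORITHM}\label{sec:alg}

We can now state the control law and bound its regret.

\begin{algorithm}\label{alg}
Set $\varepsilon_0=(e-e_0)/\gamma^d$. For $k=0,1,\ldots$:
\begin{enumerate}
\item[(i)] Measure $x_k$. If $k\geq1$, obtain $\varepsilon_k$ and $\mathcal{M}_k$ from~\eqref{eq:update}.
\item[(ii)] Solve~\eqref{eq:opt}.
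\item[(iii)] Draw $\eta_k$ from $\nu_{0|k}$ using $U_k$, and apply
\[
u_k=u^r+K(x_k-x^r)+m_{0|k}+\eta_k .
\]
\end{enumerate}
\end{algorithm}

A single schedule in $\mathcal{M}_0$ suffices for each result below, in which case step~(ii) solves at most two convex problems. These are larger than the problem in~\cite{ygc18}, since the feedback matrices are also optimised.

\begin{theorem}\label{thm:stab}
If~\eqref{eq:opt} is feasible at $k=0$, then under Algorithm~\ref{alg} it is feasible for all $k$, and $\Reg\le J_0^\ast$ for every admissible disturbance. In particular, the conclusions of Lemma~\ref{lem:regret} hold.
\end{theorem}

\begin{proof}
Feasibility was shown in Section~\ref{sec:feas}. The vector $\tw$ in~\eqref{eq:update} equals $\omega_k+B\eta_k$. Given $\mathcal{F}_k$, it has mean zero and the covariance $W_0$ associated with $\pi_k^\ast$. Since $J_{k+1}^\ast\le J(\pi_{k+1})$, identity~\eqref{eq:Jtail} gives
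\[
\E_kJ_{k+1}^\ast\le J_k^\ast-\E_k\|v_k\|_S^2 .
\]
Now take expectations, sum over $k$ and use $J_k^\ast\ge0$.
\end{proof}

\section{CONSTRAINT SATISFACTION AND COMPARISON WITH CHEBYSHEV'S INEQUALITY}\label{sec:sat}

We first show that the argument of~\cite[Theorems 5 and 6]{ygc18} extends to arbitrary certificates. We then show that dither gives a strict improvement without any rank condition on the system.

\begin{theorem}\label{thm:cc}
If~\eqref{eq:opt} is feasible at $k=0$, then Algorithm~\ref{alg} satisfies~\eqref{eq:cc} for every admissible disturbance.
\end{theorem}

\begin{proof}
By~\eqref{eq:Htail}, the feasibility of $\pi_k^\ast$ and Lemma~\ref{lem:step},
\begin{align*}
\gamma\,\E_k\varepsilon_{k+1}&=H(x_k,\pi_k^\ast)-\bar q_{0|k}\bigl(z(x_k,m_{0|k})\bigr)\\
&\le\varepsilon_k-\Prob_k(\|Cx_{k+d}\|\ge t).
\end{align*}
Multiply by $\gamma^k$, take expectations and sum. As $\varepsilon_k\ge0$, we obtain $\sum_k\gamma^k\Prob(\|Cx_{k+d}\|\ge t)\le\varepsilon_0$. Hence $V\le e_0+\gamma^d\varepsilon_0=e$.
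\end{proof}

\begin{lemma}\label{lem:two}
Let $a=Db$ be a unit vector and let $0\le\rho\le1/5$. If $\nu$ gives probability $1/2$ to each of $\pm\rho tb$, then $(\nu,q)$ is a certificate with
\[
q(y)=\frac{\|y\|^2-\rho(a^Ty)^2}{(1-\rho^2)t^2}.
\]
\end{lemma}

\begin{proof}
By scaling we may take $t=1$. Put $s=|a^Ty|$. The two values of $\|y+D\eta\|^2$ are $\|y\|^2\pm2\rho s+\rho^2$, and $q\ge0$ everywhere.

If at least one of these values is $1$ or more, then $\|y\|\ge1-\rho$. Hence $q(y)\ge(1-\rho)^3/(1-\rho^2)\ge1/2$.

If both are $1$ or more, then
\[
\|y\|^2-\rho s^2\ge1-\rho^2+\rho s(2-s),
\]
so $q(y)\ge1$ when $s\le2$. When $s>2$ we have $q(y)\ge(1-\rho)s^2\ge1$.
\end{proof}

This dither lowers the probability bound by an amount of order $\rho$, while its variance is only of order $\rho^2$. The next result exploits this difference.

\begin{theorem}\label{thm:dom}
Suppose that, for at least one admissible disturbance, some controller has square integrable inputs, satisfies~\eqref{eq:cheb} and has regret $\Reg'\in(0,\infty]$. Then there are a horizon $N$ and a schedule such that, whenever $\mathcal{M}_0$ contains this schedule, \eqref{eq:opt} is feasible at $k=0$ and $J_0^\ast<\Reg'$. Algorithm~\ref{alg} then satisfies~\eqref{eq:cc} with regret less than $\Reg'$ for every admissible disturbance.
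\end{theorem}

\begin{proof}
Let $v_k'$ be the value of $v_k$ under the given controller. Let $\check v_k$ be its orthogonal projection in $L^2$ onto the affine functions of $\omega_0,\ldots,\omega_{k-1}$. The residual $v_k'-\check v_k$ is orthogonal to constants and to every $\omega_j$. For $j<k$ this holds by construction, and for $j\ge k$ it holds because $\omega_j$ has zero conditional mean. As the system is linear, replacing each $v_k'$ by $\check v_k$ increases neither the regret nor any $\E\|Cx_k\|^2$.

For $\theta\in[0,1]$, let $h_i(\theta)$ be the value of $\E\|Cx_{i+d}\|^2/t^2$ under $v_k=(1-\theta)\check v_k$. By~\eqref{eq:pred},
\[
t^2h_i(\theta)=\E\|z(x_i,v_i)\|^2+\tr\Sigma .
\]
The first $d$ terms of~\eqref{eq:cheb} sum to at least $e_0$, so $\sum_i\gamma^ih_i(0)\le\varepsilon_0$. The number $\bar h=\sum_i\gamma^ih_i(1)$ is positive, and it is finite since $\Phi$ is stable. Each $h_i$ is convex, so
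\begin{equation}\label{eq:mix}
\textstyle\sum_{i=0}^\infty\gamma^ih_i(\theta)\le\varepsilon_0+\theta\bar h .
\end{equation}

Choose a unit vector $a=Db$ and put $\sigma=a^T\Sigma a/t^2$. Since $a^TD\ne0$, we have $a^TCA^{d-1}\neq0$, and so $0<\sigma\le\bar h$. Consider the schedule with the certificate of Lemma~\ref{lem:two} at step $0$ and the Chebyshev certificate at steps $1,\ldots,N-1$. Complete it to a plan $\pi$ by setting
\[
\hat c_i=(1-\theta)\check v_i(\tw_0,\ldots,\tw_{i-1}).
\]
For some $\kappa\ge2$ independent of $\rho$, $\theta$ and $N$, we have $W_i\preccurlyeq(1+\kappa\rho^2)W$ for all $i$. The dither therefore multiplies $\E\|\hat c_i\|_S^2$ and $\E\|z(\hat x_i,\hat c_i)\|^2$ by at most $1+\kappa\rho^2$. At step $0$, Lemma~\ref{lem:two} gives
\[
\bar q_0\bigl(z(x_0,\hat c_0)\bigr)\le(1+\kappa\rho^2)h_0(\theta)-\rho\sigma .
\]
Combining these bounds with~\eqref{eq:mix},
\begin{align*}
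H(x_0,\pi)&\le(1+\kappa\rho^2)(\varepsilon_0+\theta\bar h)-\rho\sigma+\frac{\gamma^N}{1-\gamma},\\
J(\pi)&\le(1+\kappa\rho^2)(1-\theta)^2\Reg'+\rho^2t^2\|b\|_S^2 .
\end{align*}

Take $\theta=\rho\sigma/(2\bar h)$. The first bound becomes
\[
\varepsilon_0-\rho\sigma/2+O(\rho^2)+\gamma^N/(1-\gamma).
\]
If $\Reg'<\infty$, the second becomes $\Reg'-\rho\sigma\Reg'/\bar h+O(\rho^2)$. Choosing first $\rho$ small and then $N$ large gives $H(x_0,\pi)\le\varepsilon_0$ and $J(\pi)<\Reg'$. If $\Reg'=\infty$, the last inequality holds because $J(\pi)$ is finite. Theorems~\ref{thm:stab} and~\ref{thm:cc} complete the proof.
\end{proof}

In the excluded case $\Reg'=0$, the unconstrained regulator already satisfies the constraint.

\section{THE SMALLEST ACHIEVABLE CONSTRAINT LEVEL}\label{sec:limit}

Throughout this section $D$ has full row rank, which implies $\Sigma\succ0$. This condition always holds for a scalar output. We first find the best certificates for a single step. We then derive the threshold and the cost of approaching it, and finally consider deterministic controllers.

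\subsection{The one-step problem}

For a distribution $\mathbb{Q}$ on $\mathbb{R}^{n_c}$, let $g(\mathbb{Q},\mu)=\mathbb{Q}\{\xi:\|\mu+\xi\|\ge t\}$. Define
\begin{equation}\label{eq:pstar}
p^\ast=\sup_{\mathbb{Q}}\ \inf_{\mu\in\mathbb{R}^{n_c}}g(\mathbb{Q},\mu),
\end{equation}
where the supremum is over distributions with mean $0$ and covariance $\Sigma$. In~\eqref{eq:pstar} the shift $\mu$ is chosen with knowledge of $\mathbb{Q}$. The next lemma shows that a dither chosen without this knowledge does as well, to any accuracy.

\begin{lemma}\label{lem:game}
The supremum in~\eqref{eq:pstar} is attained by some $\mathbb{Q}^\ast$, and $p^\ast<1$. Let $\chi=(1-p^\ast)/2$ and $\tau=t+(\tr\Sigma/\chi)^{1/2}$. Then
\begin{equation}\label{eq:gap}
g(\mathbb{Q}^\ast,\mu)\ge p^\ast+\chi\mathbf{1}\{\|\mu\|>\tau\}\quad\text{for all }\mu .
\end{equation}
Every certificate has $\bar q(0)\ge p^\ast$. For every $\epsilon>0$ there is a certificate with $\bar q(0)\le p^\ast+\epsilon$ whose dither takes finitely many values, all of norm at most $\tau\|D^\dagger\|$.
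\end{lemma}

\begin{proof}
Let $\mathcal{Q}$ be the set of distributions with $\E\xi\xi^T\preccurlyeq\Sigma$. It is convex. It is also tight and weakly closed, and hence weakly compact. The set $\{\xi:\|\mu+\xi\|\ge t\}$ is closed, so $g(\cdot,\mu)$ is upper semicontinuous. Therefore $\inf_\mu g(\cdot,\mu)$ attains its maximum on $\mathcal{Q}$.

Centre a maximiser and add independent Gaussian noise to raise its covariance to $\Sigma$. Neither operation decreases $\inf_\mu g$. Hence the maximum over $\mathcal{Q}$ is $p^\ast$, and it is attained by a distribution $\mathbb{Q}^\ast$ with the required moments. Some open ball of radius $t$ has positive probability under $\mathbb{Q}^\ast$, so $p^\ast<1$.

If $\mathbb{Q}\in\mathcal{Q}$ and $\|\mu\|>\tau$, then Markov's inequality gives
\[
g(\mathbb{Q},\mu)\ge1-\frac{\tr\Sigma}{(\tau-t)^2}=p^\ast+\chi .
\]
This proves~\eqref{eq:gap}. It also shows that, for each $\mathbb{Q}\in\mathcal{Q}$, the infimum over $\mu$ can be restricted to $\|\mu\|\le\tau$. Integrating~\eqref{eq:cert} with respect to $\mathbb{Q}^\ast$ gives $\bar q(0)\ge p^\ast$ for every certificate.

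Let $\mathcal{N}$ be the convex set of finitely supported distributions on $\{\|\mu\|\le\tau\}$. Fan's minimax theorem~\cite{fan} states that $\max_X\inf_Y=\inf_Y\max_X$ for a function that is concave and upper semicontinuous on a compact convex set $X$ and convex on a convex set $Y$. It gives
\[
\inf_{\tilde\nu\in\mathcal{N}}\ \max_{\mathbb{Q}\in\mathcal{Q}}\int g(\mathbb{Q},\mu)\,\tilde\nu(d\mu)=p^\ast .
\]
Choose $\tilde\nu$ within $\epsilon$ of this infimum, and let $\varphi(y)=\tilde\nu\{\mu:\|y+\mu\|\ge t\}$.

We now apply the usual duality argument for moment problems~\cite{isii}. The function
\[
G(X)=\sup\{\E\varphi(\xi):\E\xi\xi^T=X\}
\]
is concave and bounded on the positive semidefinite cone. It therefore has a supergradient $M$ at the interior point $\Sigma$. For every $y$,
\[
\varphi(y)\le G(yy^T)\le G(\Sigma)+y^TMy-\tr(M\Sigma)=:q(y),
\]
and $\bar q(0)=G(\Sigma)\le p^\ast+\epsilon$. As $q$ is even, the bound $\varphi\le q$ is preserved when $\tilde\nu$ is averaged with its reflection in the origin. The image of this average under $\mu\mapsto D^\dagger\mu$ is the required $\nu$.
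\end{proof}

Lemmas~\ref{lem:two} and~\ref{lem:game}, with $\rho$ small, imply $p^\ast<\tr\Sigma/t^2$ in every dimension. For a scalar output the one-step problem can be solved explicitly. The value below is that of L\'evy's inequality~\cite{levy,fhs}. For $n=1$ the dither $D\eta$ is uniform on $[-t/2,t/2]$, and the certificate is Huber's~\cite{huber}.

\begin{lemma}\label{lem:scalar}
Let $n_c=1$ and $s=\Sigma/t^2$. Let $n\ge1$ be the integer with $n^2\le3s+1<(n+1)^2$, and let $\beta=3/[n(n+1)(2n+1)]$. Then
\begin{equation}\label{eq:levy}
p^\ast=1-\beta\bigl(n(n+1)-s\bigr),
\end{equation}
and some certificate has $\bar q(0)=p^\ast$. In particular $p^\ast\le s/2$, with equality when $s\le1$.
\end{lemma}

\begin{proof}
Take $t=1$. The uniform distribution on the $n$ points $\Lambda_n=\{1-n,3-n,\ldots,n-1\}$ has mean $0$ and variance $s_n=(n^2-1)/3$. Direct calculation gives
\begin{equation}\label{eq:ends}
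\beta\bigl(n(n+1)-s_j\bigr)=1/j\quad\text{for }j=n,\ n+1 .
\end{equation}
Since $s_n\le s<s_{n+1}$, some mixture of the uniform distributions on $\Lambda_n$ and $\Lambda_{n+1}$ has variance $s$. An open interval of length $2$ contains at most one point of each set. By~\eqref{eq:ends}, its probability under the mixture is at most $\beta(n(n+1)-s)$. Thus $p^\ast$ is at least the right hand side of~\eqref{eq:levy}.

For the reverse inequality, let $n_j\in\{n,n+1\}$ have the same parity as the integer $j$. Put $f_j=\beta(n_j^2-j^2)/2$ for $|j|\le n+1$, and $f_j=0$ otherwise. Then $f_j\ge0$, and $f_j=0$ for $|j|\ge n$. Let $f$ equal $f_j$ on the cell $(j-\frac12,j+\frac12)$, and define the continuous even function
\[
I(y)=\int_{y-1}^{y+1}f(\mu)\,d\mu .
\]
It vanishes for $|y|\ge n+\frac12$. On cell $j$, for $|j|\le n$, its slope is $f_{j+1}-f_{j-1}=-2\beta j$.

Compare $I$ with the concave parabola $h(y)=\beta(n(n+1)-y^2)$. The tangent to $h$ at $j$ is $\beta(n(n+1)+j^2-2jy)$. The tangents at $j$ and $j+1$ meet at $j+\frac12$, and the tangent at $n$ vanishes at $n+\frac12$. Hence $I$ coincides on cell $j$ with the tangent at $j$, for all $|j|\le n$. Since $h<0$ for $|y|\ge n+\frac12$, it follows that $I\ge h$ everywhere, with equality at the integers $|j|\le n$.

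By~\eqref{eq:ends}, $\int f=\sum_{j\in\Lambda_n}I(j)=\sum_{j\in\Lambda_n}h(j)=1$, so $f$ is a symmetric probability density. If $\mu$ has this density and $\eta=D^\dagger\mu$, then the left hand side of~\eqref{eq:cert} is $1-I(y)$. Thus $q=1-h$ gives a certificate, and $\bar q(0)$ is the right hand side of~\eqref{eq:levy}. Since $p^\ast\le\bar q(0)$, this proves~\eqref{eq:levy}. The certificate constructed with $n=1$ is valid for every $s$ and has $\bar q(0)=s/2$.
\end{proof}

\subsection{The threshold}

Define
\begin{equation}\label{eq:estar}
e^\ast=e_0+\frac{\gamma^d\,p^\ast}{1-\gamma}.
\end{equation}
For $\delta>0$, let $N$ be the least positive integer with $\gamma^N\le(1-\gamma)\delta/2$. The \emph{$\delta$-schedule} consists of $N$ copies of a certificate from Lemma~\ref{lem:game} with $\epsilon=(1-\gamma)\delta/2$. When $n_c=1$ we use the certificate of Lemma~\ref{lem:scalar} instead. We can now state the main result.

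\begin{theorem}\label{thm:main}
Let $D$ have full row rank and let $x_0$ be arbitrary.
\begin{enumerate}
\item[(a)] Let $e=e^\ast+\delta$ with $\delta>0$, and let $\mathcal{M}_0$ contain the $\delta$-schedule. Then Algorithm~\ref{alg} is feasible at all times. For every admissible disturbance it satisfies~\eqref{eq:cc}, has finite regret and has average cost $\tr(WP)$.
\item[(b)] Let $d=1$, so that $CB$ has full row rank. Then there is an i.i.d.\ admissible disturbance under which every controller has $V\ge e^\ast$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $D$ has full row rank, there is an affine state feedback with $z(\hat x_i,\hat c_i)=0$ for all $i$. Together with the $\delta$-schedule, any such feedback gives a plan with
\[
H(x_0,\pi)\le\frac{\bar q(0)+\gamma^N}{1-\gamma}\le\frac{p^\ast}{1-\gamma}+\delta\le\varepsilon_0 .
\]
So~\eqref{eq:opt} is feasible at $k=0$, and Theorems~\ref{thm:stab} and~\ref{thm:cc} apply.

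(b) Here $\Sigma=CWC^T$ and $e_0=\mathbf{1}\{\|Cx_0\|\ge t\}$. Let $\Gamma=WC^T\Sigma^{-1}$ and $W^\perp=W-\Gamma\Sigma\Gamma^T$. Then $C\Gamma=I$, and $W^\perp$ is positive semidefinite with range $\ker C$. Define
\begin{equation}\label{eq:worst}
\omega_k=\Gamma\xi_k+\omega_k^\perp,\qquad\xi_k\sim\mathbb{Q}^\ast,
\end{equation}
where $\omega_k^\perp$ is Gaussian with mean $0$ and covariance $W^\perp$, and all the $\xi_k$ and $\omega_k^\perp$ are independent. This disturbance is i.i.d.\ and admissible, and $C\omega_k=\xi_k$.

For any controller, put $\mu_k=z(x_k,v_k)$. Then $Cx_{k+1}=\mu_k+\xi_k$, and $\xi_k$ is independent of $\mu_k$. Hence $\Prob(\|Cx_{k+1}\|\ge t)=\E g(\mathbb{Q}^\ast,\mu_k)$, and~\eqref{eq:gap} gives
\begin{equation}\label{eq:lower}
V\ge e^\ast+\chi\sum_{k=0}^\infty\gamma^{k+1}\Prob(\|\mu_k\|>\tau).
\end{equation}
In particular $V\ge e^\ast$.
\end{proof}

When $CB$ has full row rank, Theorem~\ref{thm:main} replaces the hypothesis of initial feasibility in~\cite{ygc18,ygc22} by a condition that is also necessary, apart from the single value $e=e^\ast$. For comparison, \eqref{eq:pred} implies $\E\|Cx_{k+d}\|^2\ge\tr\Sigma$, so~\eqref{eq:cheb} requires
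\[
e\ge e_0+\frac{\gamma^d\tr\Sigma}{(1-\gamma)t^2}>e^\ast .
\]
For a scalar output and any $d$, the second term is at least twice the second term of~\eqref{eq:estar}.

\subsection{Regret near the threshold}

Let $CB$ have full row rank. A number $\lambda\in\mathbb{C}$ is an \emph{invariant zero} if there are complex vectors $a\neq0$ and $b$ with
\begin{equation}\label{eq:zero}
a^HA=\lambda a^H+b^HC,\qquad a^HB=0 .
\end{equation}
Let $\zeta$ be the largest modulus of an invariant zero, with $\zeta=0$ if there are none. The threshold does not depend on $\zeta$, but the cost of approaching it does.

\begin{theorem}\label{thm:price}
Let $CB$ have full row rank and let $e=e^\ast+\delta$. Let $J_0^\ast(\delta)$ be the regret bound of Algorithm~\ref{alg} with the $\delta$-schedule. Let $\Reg^\ast(\delta)$ be the infimum of the regret over all controllers that satisfy~\eqref{eq:cc}, both evaluated under the disturbance~\eqref{eq:worst}. Then $\Reg^\ast(\delta)\le J_0^\ast(\delta)$, and the following hold as $\delta\to0$.
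\begin{enumerate}
\item[(a)] If $\zeta<1$, then $J_0^\ast(\delta)=O(\ln(1/\delta))$. If in addition $C\Phi$ does not vanish on $\ker C$, then $\Reg^\ast(\delta)\ge\kappa\ln(1/\delta)$.
\item[(b)] If $\zeta\ge1$ and $\alpha=2\ln\zeta/\ln(1/\gamma)$, then
\[
J_0^\ast(\delta)=O\bigl(\delta^{-\alpha}\ln^{2n_x}(1/\delta)\bigr).
\]
If $\zeta>1$, then $\Reg^\ast(\delta)\ge\kappa\delta^{-\alpha}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The inequality $\Reg^\ast\le J_0^\ast$ follows from Theorems~\ref{thm:stab} and~\ref{thm:main}.

\emph{Upper bounds.} Let $A_0=A-BD^\dagger CA$ and $B_0=B(I-D^\dagger D)$, so that $CA_0=0$ and $CB_0=0$. Choose $F_0$ to place all controllable eigenvalues of $(A_0,B_0)$ at the origin, and set
\[
F=-D^\dagger CA+(I-D^\dagger D)F_0 .
\]
Then $A_F:=A+BF=A_0+B_0F_0$ satisfies $CA_F=0$.

A nonzero eigenvalue $\lambda$ of $A_F$ is uncontrollable, so $w^HA_0=\lambda w^H$ and $w^HB_0=0$ for some $w\ne0$. Put $a^H=w^H(I-BD^\dagger C)$. Then $a^HB=w^HB_0=0$ and
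\[
a^HA=\lambda w^H=\lambda a^H+\lambda w^HBD^\dagger C .
\]
Also $a\neq0$, because $\lambda w\neq0$. Thus $\lambda$ is an invariant zero, and the spectral radius of $A_F$ is at most $\zeta$.

In the proof of Theorem~\ref{thm:main}(a) we may take $\hat c_i=F\hat x_i-u^r-K(\hat x_i-x^r)$, which gives $\hat x_{i+1}=A_F\hat x_i+\tw_i$. The dither is bounded uniformly in $\delta$, so
\begin{equation}\label{eq:upper}
J_0^\ast(\delta)\le\kappa\sum_{i=0}^{N-1}\sum_{j=0}^{i}\|A_F^j\|^2 .
\end{equation}
If $\zeta<1$, this is $O(N)$. If $\zeta\ge1$, then $\|A_F^j\|\le\kappa(1+j)^{n_x-1}\zeta^j$, and it is $O(N^{2n_x}\zeta^{2N})$. Finally $N=O(\ln(1/\delta))$, and for $\zeta\geq1$ we have $\zeta^{2N}=\gamma^{-\alpha N}=O(\delta^{-\alpha})$.

\emph{Lower bounds.} Consider a controller with $V\le e^\ast+\delta$ and finite regret under~\eqref{eq:worst}. By~\eqref{eq:lower}, for every $n\geq1$,
\begin{equation}\label{eq:rare}
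\Prob\Bigl(\max_{k<n}\|\mu_k\|>\tau\Bigr)\le\frac{\delta\gamma^{-n}}{\chi}.
\end{equation}

In case~(a), the Gaussian vector $C\Phi\omega_0^\perp$ has nonzero covariance. Hence
\[
p_1:=\inf_y\Prob\bigl(\|y+C\Phi\omega_0^\perp\|>\tau+1\bigr)>0 .
\]
For $k\ge1$, $z(x_k,0)$ is the sum of $C\Phi\omega_{k-1}^\perp$ and a vector independent of it. So $\|z(x_k,0)\|>\tau+1$ with probability at least $p_1$. Let $n$ be the largest integer with $\delta\gamma^{-n}\le\chi p_1/2$. Since $\mu_k=z(x_k,0)+Dv_k$, inequality~\eqref{eq:rare} gives $\Prob(\|Dv_k\|>1)\ge p_1/2$ for $1\le k<n$. Thus $\Reg\ge\kappa(n-1)$, and $n$ is of order $\ln(1/\delta)$.

In case~(b), take a solution of~\eqref{eq:zero} with $|\lambda|=\zeta>1$. If $a^HW^\perp a=0$, then $a=C^Tw$ for some $w$. This would give $w^HCB=0$ and hence $a=0$. So $a^H\omega_0^\perp$ is a nonzero Gaussian variable, and its modulus is unbounded.

By~\eqref{eq:zero}, $a^Hx_{k+1}=\lambda a^Hx_k+b^HCx_k+a^H\omega_k$. Iterating, and substituting $Cx_k=\mu_{k-1}+\xi_{k-1}$ for $k\ge1$, we obtain
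\[
\lambda^{-n}a^Hx_n=\lambda^{-1}a^H\omega_0^\perp+Y_n+\sum_{k=1}^{n-1}\lambda^{-k-1}b^H\mu_{k-1},
\]
where
\begin{multline*}
Y_n=a^Hx_0+\lambda^{-1}(b^HCx_0+a^H\Gamma\xi_0)\\
+\sum_{k=1}^{n-1}\lambda^{-k-1}(b^H\xi_{k-1}+a^H\omega_k).
\end{multline*}
The variable $Y_n$ does not depend on the controller and is independent of $\omega_0^\perp$. Also $\sup_n\E|Y_n|<\infty$, because $\zeta>1$. Choose $\bar Y\ge\tau\|b\|/(\zeta-1)$ such that $\Prob(|Y_n|\le\bar Y)\ge1/2$ for all $n$, and let
\[
p_0=\tfrac14\,\Prob\bigl(|\lambda^{-1}a^H\omega_0^\perp|\ge2\bar Y+1\bigr)>0 .
\]
Outside the event in~\eqref{eq:rare}, the sum involving $\mu_{k-1}$ has modulus at most $\bar Y$. Therefore
\[
\Prob\bigl(|a^Hx_n|\ge\zeta^n\bigr)\ge2p_0-\delta\gamma^{-n}/\chi .
\]
Let $n$ be the largest integer with $\delta\gamma^{-n}\le\chi p_0$. Then
\[
\E|a^Hx_n|^2\ge p_0\gamma^{-\alpha n}\ge p_0(\gamma\chi p_0/\delta)^\alpha ,
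\]
and~\eqref{eq:state} gives $\Reg\ge\kappa\delta^{-\alpha}$ for small $\delta$.
\end{proof}

Whenever one of these lower bounds applies, the level $e=e^\ast$ cannot be guaranteed with finite regret. The condition $e>e^\ast$ is then necessary and sufficient. If $\zeta>1$ and $A_F$ is diagonalisable, then~\eqref{eq:upper} is $O(\zeta^{2N})$, and the logarithmic factor in~(b) disappears.

\subsection{Deterministic controllers}

If the disturbance is i.i.d., as in~\cite{ygc18,ygc22}, the dither values can be spread over time instead of being drawn at random. The construction is taken from the theory of repeated games~\cite{sorin}.

\begin{theorem}\label{thm:det}
Let $CB$ have full row rank. Let $(\nu,q)$ be a certificate whose dither takes $n$ values, and let $\gamma\ge1-1/n$. If $e>e_0+\gamma\bar q(0)/(1-\gamma)$, then some deterministic controller satisfies~\eqref{eq:cc} with finite regret for every i.i.d.\ admissible disturbance.
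\end{theorem}

\begin{proof}
Start with $\nu^0=\nu$. Given $\nu^k$, choose a point $\eta_k$ of mass at least $1/n\ge1-\gamma$. Remove mass $1-\gamma$ from this point and divide all masses by $\gamma$ to obtain a distribution $\nu^{k+1}$. Iterating shows that $\nu$ is the mixture of the points $\eta_k$ with weights $(1-\gamma)\gamma^k$.

Apply $u_k=Fx_k+\eta_k$ for $k<N$, with $F$ as above, and $v_k=0$ thereafter. Then $Cx_{k+1}=D\eta_k+\xi_k$ for $k<N$. Since all the $\xi_k$ have the same distribution, \eqref{eq:cert} gives
\[
\sum_{k=0}^\infty\gamma^k\Prob(\|D\eta_k+\xi_k\|\ge t)\le\frac{\E q(\xi_0)}{1-\gamma}=\frac{\bar q(0)}{1-\gamma}.
\]
Hence $V\le e_0+\gamma(\bar q(0)+\gamma^N)/(1-\gamma)$, which is at most $e$ for large $N$. The regret is a finite sum of finite terms.
\end{proof}

By Lemma~\ref{lem:game}, deterministic controllers therefore achieve~\eqref{eq:estar} with $p^\ast$ replaced by any larger number, once $\gamma$ is close enough to one.

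For $n_c=1$ and $n\ge2$ there is an explicit choice. Let $D\eta/t$ be uniform on the points $\frac12-\frac{2i-1}{2n}$, $i=1,\ldots,n$. Counting the points that cause a violation bounds the left hand side of~\eqref{eq:cert} by
\begin{equation}\label{eq:disc}
\max\Bigl\{0,\frac{|y|}{t}-\frac{n-1}{2n}\Bigr\}\le\frac{n}{2(n-1)}\,\frac{y^2}{t^2}=:q(y).
\end{equation}
With $n=\lfloor1/(1-\gamma)\rfloor$, this improves on Chebyshev's inequality whenever $\gamma\ge2/3$.

\section{NUMERICAL EXAMPLE}\label{sec:ex}

We evaluate the preceding formulas for the example of~\cite{ygc18}; no simulation is involved. The data are
\[
A=\begin{bmatrix}1&2\\1.5&0.5\end{bmatrix},\quad
B=\begin{bmatrix}1.2\\1.5\end{bmatrix},\quad
C=\begin{bmatrix}0.6&0.52\end{bmatrix},
\]
with $W=0.2I$, $\gamma=0.9$, $t=1$ and $x_0=(-1.1130,1.1156)$. Thus $CB=1.5$, $d=1$, $\Sigma=0.12608$ and $e_0=0$.

\textit{Constraint level}: Condition~\eqref{eq:cheb} requires $e\ge(Cx_0)^2+9\Sigma>1.142$, whatever the controller. Lemma~\ref{lem:scalar} gives $p^\ast=0.06304$, so the exact threshold is
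\[
e^\ast=0.56736 .
\]
The optimal input dither is uniform on $[-1/3,1/3]$. With this dither and horizon $N$, the plan in the proof of Theorem~\ref{thm:main}(a) is feasible when $e\ge0.56736+8.43264\cdot0.9^N$. Hence $N=29$ suffices for $e=1$, and $N=53$ suffices for $e=0.6$. For i.i.d.\ disturbances, Theorem~\ref{thm:det} and~\eqref{eq:disc} with $n=10$ give a deterministic controller for every $e>0.6304$.

\textit{Regret}: The numerator of the transfer function is $1.5\lambda+1.596$, so there is one invariant zero, at $-1.064$. The eigenvalues of $A_F$ are $0$ and $-1.064$. Consequently $J_0^\ast(\delta)$ and $\Reg^\ast(\delta)$ are both of exact order $\delta^{-\alpha}$, with $\alpha\approx1.18$.

These guarantees concern all distributions with the given moments. For a particular distribution, such as a Gaussian, dither may increase the actual violation probability.

\section{CONCLUSIONS}\label{sec:conc}

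Input dither strictly improves on Chebyshev-based MPC with a discounted probabilistic constraint, while keeping convex online problems, recursive feasibility and closed loop guarantees. When $CB$ has full row rank, the proposed law achieves every constraint level above the smallest one that any controller can guarantee from the mean and a positive definite covariance. In the cases covered by the lower bounds of Theorem~\ref{thm:price}, its regret near that level is of optimal order, up to logarithmic factors in the nonminimum phase case. We have not determined the threshold when $CB$ lacks full row rank, a closed form for $p^\ast$ with several outputs, or the exact minimal regret at a given constraint level.

\end{document}
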